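\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Coroll}{Corollary}
\newtheorem{Ass}{Assumption}
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\Loss}{\mathrm{Loss}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{A short proof of the uniform rates\\
for POET and ALCE factor model estimates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main consistency result of
\citet{fm21}. That result bounds the uniform errors of the least squares
loadings, factor scores and common components obtained from principal components
(POET) or from nuclear norm plus $l_1$ norm penalization (ALCE). Both methods
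extract the leading eigenvectors of the sample covariance matrix minus a matrix
with small row sums, and one inequality controls all estimates of this form. The
same inequality shows that the penalized problem recovers the latent rank, so no
recovery theorem has to be imported. The rates obtained are sharper than the
stated ones and hold under weaker moment conditions.
\end{abstract}

\section{Introduction}

When many variables are recorded on the same units, a few latent causes often
account for most of their covariation. The factor model expresses this by writing
the $p$-dimensional observations as
\begin{equation}\label{model}
x_k=Bf_k+\epsilon_k,\qquad k=1,\ldots,n .
\end{equation}
Here $B$ is a $p\times r$ matrix with rows $b_j'$. The pairs $(f_k,\epsilon_k)$
are independent, identically distributed and centered, with $\E f_kf_k'=I_r$,
$\E f_k\epsilon_k'=0$ and $\E\epsilon_k\epsilon_k'=S^*$ positive definite. The
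covariance matrix of $x_k$ is then $\Sigma^*=L^*+S^*$, where $L^*=BB'$.

If the non-zero eigenvalues of $L^*$ have order $p$, principal components estimate
loadings and factor scores consistently \citep{bai03}. \citet{flm13} make the
rates uniform over variables and observations, in their study of the POET
covariance estimator. A different route is to fit a low rank plus sparse matrix
to the sample covariance matrix by penalized least squares \citep{luo11}. This
leads to the ALCE estimator of \citet{fm20} and to its unshrunk version, UNALCE.

\citet{fm21}, henceforth FM, state uniform rates for both routes when the latent
eigenvalues have order $p^\alpha$, $\alpha\le1$. Their Theorem 1 concerns POET and
their Theorem 2 extends it to ALCE. The first is derived from six lemmas, whose
proofs are referred to \citet{flm13} and \citet{fm20}. The second relies in
addition on the recovery theory for the penalized problem.

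In this paper, we prove both theorems from the inequalities of Markov, Bernstein
and Weyl. Section \ref{sec:back} compares the argument with earlier ones. Section
\ref{sec:est} states one result for a family of estimates that contains POET.
Section \ref{sec:alce} shows that ALCE and UNALCE belong to the family and deduces
the theorems of FM. Section \ref{sec:concl} concludes. The statements of FM are
recalled in Appendix \ref{app:fm}, and all proofs are in Appendix
\ref{app:proofs}.

\section{Theoretical background}\label{sec:back}

\subsection{Notation}

The eigenvalues of a symmetric matrix $A$ are
$\lambda_1(A)\ge\lambda_2(A)\ge\cdots$, and $A_+$ is obtained from $A$ by setting
the negative ones to zero. We use the following norms:
\begin{description}
\item{(i)} $\|\cdot\|$, the Euclidean norm of a vector or the spectral norm of a
matrix;
\item{(ii)} $\|A\|_F$, the Frobenius norm, and $\|A\|_\infty=\max_{i,j}|A_{ij}|$;
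\item{(iii)} $\|A\|_{1,v}=\max_i\sum_j|A_{ij}|$, which bounds $\|A\|$ when $A$ is
symmetric.
\end{description}
The matrices $X$ and $F$ have rows $x_k'$ and $f_k'$, and $\Sigma_n=X'X/n$. All
limits are taken as $n$ and $p$ both diverge.

\subsection{State of the art}

The usual proof expands the eigenvector equation of $XX'$ into four error terms
\citep{bai03}. For uniform rates, each term is bounded once on average and once in
maximum. Further lemmas handle the sample eigenvalues and the rotation matrix
\citep{flm13}. FM follow this scheme.

The simplest treatment we know is that of \citet{bn20,bn23}, who apply matrix
norms to the same expansion and, in the later paper, allow $\alpha<1$. Their
results there are averaged or pointwise. They assume distinct latent eigenvalues
and a spectral bound on the residual matrix, and they work with five equivalent
rotation matrices. \citet{wz23} obtain uniform rates along these lines for sparse
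loadings. \citet{zbc26} derive Gaussian approximations for the maximum errors when
$\alpha=1$. These works allow serial dependence, which we do not consider.

We start from the identity of \citet{bai03} and, like Bai and Ng, use it in matrix
form. We keep its random terms together in one matrix. The sum of the fourth
powers of its entries then controls the eigenvalues, the average error and the
maximum error at once. The rotation matrix is nearly orthogonal as an immediate
consequence, and its limit is never needed.

For the penalized problem, the recovery proofs of \citet{cpw12}, \citet{luo11} and
\citet{fm20} use auxiliary problems on tangent spaces to the low rank variety. We
only minimize in each of the two matrix variables separately. The idea that
entrywise accuracy of the low rank part keeps thresholding inside the true support
is taken from \citet{net14}, who use it to analyze a non-convex algorithm. Row
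sums are used for entrywise eigenvector bounds by \citet{fwz18}. Localizing a
minimizer by convexity is a standard device; see, for instance, \citet{rblz08}.

\section{Factor model estimation with intermediate pervasiveness}\label{sec:est}

\subsection{Derivation of estimates}

Let $W$ be a symmetric $p\times p$ matrix, which may depend on the data. Let $D$
be the diagonal matrix of the $r$ largest eigenvalues of $\Sigma_n-W$, and let $U$
contain corresponding orthonormal eigenvectors. When $D$ is positive definite, we
set
\begin{equation}\label{est}
\wh B=UD^{1/2},\qquad \wh F=X\wh BD^{-1},\qquad H=\tfrac1nD^{-1}\wh F'FB'B .
\end{equation}
The rows of $\wh B$ and $\wh F$ are $\wh b_j'$ and $\wh f_k'$, so that $\wh f_k$
is the ordinary least squares (OLS) coefficient of $x_k$ on $\wh B$.

For $W=0$, the columns of $\wh F/\sqrt n$ are the leading eigenvectors of $XX'$
and $\wh B=X'\wh F/n$. These are the POET-based estimates of FM, and $H$ is their
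rotation matrix. The errors of interest are
\begin{gather*}
\Loss_B=\max_{j\le p}\|\wh b_j-Hb_j\|,\qquad
\Loss_f=\max_{k\le n}\|\wh f_k-Hf_k\|,\\
\Loss_{Bf}=\max_{j\le p,\,k\le n}|\wh b_j'\wh f_k-b_j'f_k| .
\end{gather*}

\subsection{Consistency of estimates}

\begin{Ass}\label{ass}
We have $n\le p^2$, and there are constants $\alpha\in[0,1]$ and $c,M,a_1,a_2>0$
such that, for all indices and all $u>0$:
\begin{enumerate}
\item $r\le M$, $\|b_j\|\le M$ and $\lambda_r(B'B)\ge cp^\alpha$;
\item $\Pr(|f_{ki}|>u)\le2e^{-(u/M)^{a_1}}$ and
$\Pr(|\epsilon_{kj}|>u)\le2e^{-(u/M)^{a_2}}$;
\item $\E(\epsilon_s'\epsilon_t-\E\epsilon_s'\epsilon_t)^4\le Mp^2$ and
$\E\|B'\epsilon_t\|^4\le Mp^2$.
\end{enumerate}
\end{Ass}

FM impose the third condition with $p^{2\alpha}$ in place of $p^2$. Together with
their lower bound on $\lambda_p(S^*)$, that stronger version forces $\alpha=1$
(see (\ref{forced}) below). Assumption \ref{ass} can hold for every $\alpha$, for
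example with Gaussian data and $S^*=I_p$.

Given a deterministic sequence $\kappa\ge0$, we put $a=\min(a_1,a_2)$,
$\phi=(\log n)^{1/a_1}$ and
\[
w=\sqrt{\frac{\log p}{n}}+\frac{(\log p)^{1+3/a}}{n},\qquad
\eta=p^{1/2-\alpha}+\frac{p^{1-\alpha}}{n}+\kappa\,p^{(1-3\alpha)/2}.
\]

\begin{Thm}\label{main}
Suppose that Assumption \ref{ass} holds and $\eta\to0$. Then, uniformly over all
symmetric $W$ with $\|W\|_{1,v}\le\kappa$, the matrix $D$ is positive definite
with probability tending to one, and
\begin{align}
\Loss_B&=O_p(w+\eta),\label{rB}\\
\Loss_f&=O_p\big(n^{1/4}p^{1/2-\alpha}+\eta\phi\big),\label{rf}\\
\Loss_{Bf}&=O_p\big((1+w)\,n^{1/4}p^{1/2-\alpha}+(w+\eta)\phi\big),\label{rBf}\\
\|\wh B\wh B'-L^*\|_\infty&=O_p\big((1+w)(w+\eta)\big).\label{rL}
\end{align}
\end{Thm}

Theorem \ref{main} requires neither sparsity of $S^*$ nor gaps between the latent
eigenvalues. Its proof is in Appendix \ref{proof_main}. For POET we take
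$\kappa=0$. Since $\phi=O(n^{1/4})$, and $w\le2\sqrt{(\log p)/n}\le2$ when
$n\ge(\log p)^{1+6/a}$, we obtain the following form.

\begin{Coroll}\label{poet}
Suppose that Assumption \ref{ass} holds with $\alpha>1/2$, that
$p^{1-\alpha}=O(\sqrt n)$, and that $n\ge(\log p)^{1+6/a}$. Then the POET-based
estimates satisfy
\begin{gather*}
\Loss_B=O_p\Big(\sqrt{\tfrac{\log p}{n}}+p^{1/2-\alpha}\Big),\qquad
\Loss_f=O_p\Big(n^{1/4}p^{1/2-\alpha}+\tfrac{\phi\,p^{1-\alpha}}{n}\Big),\\
\Loss_{Bf}=O_p\Big(n^{1/4}p^{1/2-\alpha}+\phi\sqrt{\tfrac{\log p}{n}}\Big).
\end{gather*}
\end{Coroll}

\section{ALCE and UNALCE estimates}\label{sec:alce}

For thresholds $\psi,\rho>0$, ALCE is any solution $(\wh L,\wh S)$ of
\begin{equation}\label{prog}
\min_{L\succeq0,\;S=S'}\ \tfrac12\|\Sigma_n-L-S\|_F^2+\psi\tr L
+\rho\sum_{i\ne j}|S_{ij}| ,
\end{equation}
where $\tr L$ is the nuclear norm of $L$. The ALCE-based OLS estimates are given
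by (\ref{est}), with $U$ and $D$ taken from the non-zero part of the spectral
decomposition of $\wh L$. UNALCE replaces $D$ by $D+\psi I$.

Let $s'$ be the largest number of non-zeros in a row of $S^*$. Let $\mu$ be the
largest value of $\|A\|$ among the matrices $A$ with $\|A\|_\infty\le1$ that
vanish wherever $S^*$ does.

\begin{Thm}\label{alce}
Suppose that Assumption \ref{ass} holds. Set $\kappa=\psi+\|S^*\|_{1,v}+3s'\rho$,
and suppose that
\begin{equation}\label{tune}
\eta\to0,\quad 6\mu\rho\le\psi,\quad (1+w)(w+\eta)=o(\rho),\quad
\frac{p}{n^{3/4}}+\frac{p^{3/4}}{\sqrt n}=o(\psi).
\end{equation}
Then, with probability tending to one, every solution of (\ref{prog}) has the
following properties: $\wh L$ has rank $r$, $\wh S$ vanishes wherever $S^*$ does,
and $\|\wh S-S^*\|_\infty\le2\rho$. Moreover, the ALCE-based and UNALCE-based
estimates satisfy (\ref{rB})--(\ref{rL}).
\end{Thm}

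In particular, the off-diagonal sign pattern of $S^*$ is recovered exactly when
its non-zero off-diagonal entries exceed $2\rho$ in absolute value. Thresholds of
the order chosen by FM are admissible.

\begin{Coroll}\label{thresholds}
Suppose that Assumption \ref{ass} holds with $\alpha>3/4$, and let
$0\le2\delta\le\alpha$, $s'=O(p^\delta)$, $p^{6\delta}=O(n)$ and
$p^{4(1-\alpha)}=o(n)$. If $\psi\asymp p^{\alpha+\delta}/\sqrt n$,
$\rho\asymp p^\alpha/\sqrt n$ and $6\mu\rho\le\psi$, then (\ref{tune}) holds, with
\[
\eta=O\big(p^{1/2-\alpha}+p^{\delta+(1-\alpha)/2}/\sqrt n\big).
\]
\end{Coroll}

The restrictions on $\alpha$ and $n$ in Corollary \ref{thresholds} follow from the
hypotheses of FM, so their two theorems are special cases.

\begin{Coroll}\label{fm}
Theorems 1 and 2 of FM, that is, the bounds (\ref{printed}), hold under their
respective hypotheses. If also $n\ge(\log p)^{1+6/a}$, the POET-based estimates
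attain the sharper rates (\ref{sharp}) that appear in FM's proof.
\end{Coroll}

A lower bound on $n$ by a power of $\log p$ is also assumed by \citet{flm13}, on
whose argument (\ref{sharp}) rests. It is not needed for the theorems of FM as
stated. The three results of this section are proved in Appendices
\ref{proof_alce}--\ref{proof_fm}.

\section{Conclusions}\label{sec:concl}

The OLS estimates based on POET, ALCE and UNALCE are all computed from the leading
eigenpairs of $\Sigma_n-W$, with $W$ equal to $0$, $\wh S+\psi I_p$ and $\wh S$
respectively. Inequality (\ref{key}) gives their uniform rates. Because it holds
for all $W$ with small row sums simultaneously, it also locates the solution of
the penalized problem. This proves the consistency theorems of FM in full.

The finite sample optimality statements of FM (their Theorems 3--6) are a separate
matter, and we do not claim them. They rest on their Theorem 3, whose first
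assertion, read literally, is that UNALCE minimizes $\|L-L^*\|$ over the matrices
of rank at most $r$. That minimum is attained only at $L^*$ itself.

\appendix

\section{Assumptions and statements of FM}\label{app:fm}

\subsection{Assumptions}

We list, with FM's numbering, the parts of their hypotheses that we use. Their
Theorem 1 assumes the following, with $\alpha\in[0,1]$ and $\delta\ge0$.
\begin{description}
\item{(A.1)} $\lambda_r(B'B)\ge cp^\alpha$.
\item{(A.3)} Factors and residuals have exponential-type tails.
\item{(A.4)} $\lambda_p(S^*)>c_1>0$ and $s'=O(p^\delta)$.
\item{(2)} The entries of $B$ are bounded, $n=o(p^2)$, and both fourth moments in
part 3 of our Assumption \ref{ass} are at most $Mp^{2\alpha}$.
\end{description}
Their Theorem 2 involves an incoherence measure $\xi$ of $L^*$. It takes
$\psi=p^\alpha/(\xi\sqrt n)$ and $9\xi\psi\le\rho\le\psi/(6\mu)$, and adds the
following.
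\begin{description}
\item{(A.2)} $\xi\asymp\sqrt r\,p^{-\delta}$ and $\mu\asymp p^\delta$.
\item{(A.6)} $2\delta\le\alpha$.
\item{(1)} $\lambda_r(L^*)>C_2\psi/\xi^2$ for a constant $C_2>0$.
\end{description}

Four points of reading should be recorded.
\begin{enumerate}
\item The display in (A.3) is misprinted. We take it in the form of \citet{flm13},
which is part 2 of our Assumption \ref{ass}, and write $\phi$ for the resulting
power of $\log n$.
\item FM's (A.5) sets $r=\delta_3\log p$, whereas (A.1), (A.4) and (2) imply that
$r$ is bounded, by (\ref{forced}). We do not assume (A.5).
\item FM describe their criterion as penalized least squares but print the
Frobenius norm without its square. We use the square, as in \citet{luo11}. Dropping the factor
$1/2$ in (\ref{prog}) halves both thresholds, and counting each off-diagonal pair
once halves $\rho$. Neither change affects Corollary \ref{thresholds}.
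\item FM divide $X'X$ by $n-1$. This rescales the thresholds and the matrices in
(\ref{est}) by $1+O(1/n)$, which is harmless because $\eta\ge1/n$.
\end{enumerate}

\subsection{Statements}

With $d=p^\alpha$ for POET (their Theorem 1) and $d=p^{\alpha+\delta}$ for ALCE
(their Theorem 2), FM assert the following orders in probability:
\begin{equation}\label{printed}
\begin{aligned}
\Loss_B/d&=O_p\big(p^{\alpha+\delta/2}\sqrt{(\log p)/n}+p\big),\\
\Loss_f/d&=O_p\big(p/\sqrt n+n^{1/4}p^{1-\alpha/2}\big),\\
\Loss_{Bf}/d&=O_p\big(n^{1/4}p^{1-\alpha/2}
+\phi\,p^{\alpha+\delta/2}\sqrt{(\log p)/n}\big).
\end{aligned}
\end{equation}
These right-hand sides diverge. The rates that express consistency are the ones
displayed for POET in their Appendix B.1:
\begin{equation}\label{sharp}
\begin{aligned}
\Loss_B&=O_p\big(p^{\delta/2}\sqrt{(\log p)/n}+p^{1/2-\alpha}\big),\\
\Loss_f&=O_p\big(p^{1-\alpha}/\sqrt n+n^{1/4}p^{1-3\alpha/2}\big),\\
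\Loss_{Bf}&=O_p\big(n^{1/4}p^{1-3\alpha/2}
+\phi\,p^{\delta/2}\sqrt{(\log p)/n}\big).
\end{aligned}
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{main}}\label{proof_main}

By the tail condition, the coordinates of $f_k$, $\epsilon_k$ and $x_k$ have
bounded moments of each order. In particular $\tau=\tr S^*=O(p)$. Define the
$n\times n$ matrix $\Delta$ by
\begin{equation}\label{gram}
XX'=FB'BF'+\tau I_n+\Delta .
\end{equation}
The following lemma concerns only the data, and contains all the probability
needed.

\begin{Lemma}\label{data}
Under Assumption \ref{ass}:
\begin{description}
\item{(a)} $\sum_{s,t}\Delta_{st}^4=O_p(n^2p^2)$;
\item{(b)} $\max_k\|f_k\|=O_p(\phi)$, $\max_k\|x_k\|=O_p(\phi\sqrt p)$ and
$\|X\|=O_p(\sqrt{np})$;
\item{(c)} $\|F'F/n-I_r\|=O_p(n^{-1/2})$ and
$\|X'F/n-B\|_\infty+\|\Sigma_n-\Sigma^*\|_\infty=O_p(w)$.
\end{description}
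\end{Lemma}

\begin{proof}
(a) With $\Gamma_{st}=\epsilon_s'\epsilon_t-\E\epsilon_s'\epsilon_t$ we have
$\Delta_{st}=f_s'B'\epsilon_t+f_t'B'\epsilon_s+\Gamma_{st}$. Hence
\[
\sum_{s,t}\Delta_{st}^4\le
54\sum_s\|f_s\|^4\sum_t\|B'\epsilon_t\|^4+27\sum_{s,t}\Gamma_{st}^4 .
\]
By Markov's inequality the three sums are $O_p(n)$, $O_p(np^2)$ and $O_p(n^2p^2)$.

(b) The first claim is a union bound. The second follows from $\|B\|\le M\sqrt p$
and $\max_k\|\epsilon_k\|^2\le\tau+(\sum_k\Gamma_{kk}^4)^{1/4}=O_p(p)$, where we
use $n\le p^2$. The third follows from $\E\|X\|_F^2=O(np)$.

(c) The first claim is Chebyshev's inequality. For the second, let $Z$ be a
product of two coordinates of $(f_k',x_k')$ and let $T=(\log p)^{3/a}$. The tail
condition gives $\Pr(|Z|>T)\le Ce^{-(\log p)^{3/2}/C}$, which decays faster than
every power of $p$. With probability tending to one, none of the $O(np^2)$
products therefore exceeds $T$ in absolute value. Truncation at $T$ changes each
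expectation by at most $(\E Z^2\Pr(|Z|>T))^{1/2}=o(1/n)$.

Bernstein's inequality \citep[Chapter 2]{blm13} states that the mean of $n$
independent centered variables, bounded by $2T$ and with variances at most $v$,
exceeds $\sqrt{2vu/n}+2Tu/n$ in absolute value with probability at most $2e^{-u}$.
Take $u=3\log p$ and sum over the $O(p^2)$ pairs of coordinates.
\end{proof}

Fix an event, of probability as close to one as desired, on which the bounds of
Lemma \ref{data} hold with a fixed constant. The rest of the proof is
deterministic. We take $n,p$ large and write $\lesssim$ for an inequality up to a
constant that does not depend on $n$, $p$ or $W$. Let $e_k$ be the $k$-th
coordinate vector of $\mathbb R^n$. By (a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{delta}
\|\Delta\|\le\|\Delta\|_F\lesssim n\sqrt p,\qquad
\max_k\|\Delta e_k\|\lesssim n^{3/4}\sqrt p .
\end{equation}

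\paragraph{The basic inequality.}
Note that $\sqrt p+\kappa\le\eta p^\alpha$. Weyl's inequality and (\ref{gram})
give
\[
\lambda_r(D)\ge\lambda_r(XX'/n)-\kappa
\ge\lambda_r(B'B)\lambda_r(F'F/n)-\|\Delta\|/n-\kappa\gtrsim p^\alpha .
\]
Hence $\wh F'\wh F/n=I_r+D^{-1/2}U'WUD^{-1/2}=I_r+O(\eta)$, and
$\|\wh F\|\lesssim\sqrt n$. The eigenvector equation $(\Sigma_n-W)\wh B=\wh BD$
reads
\begin{equation}\label{normal}
\wh B=X'\wh F/n-W\wh BD^{-1}.
\end{equation}
Substituting it in $\wh F'=D^{-1}\wh B'X'$ and using (\ref{gram}), we find
\[
R:=\wh F'-HF'=\tfrac1nD^{-1}\wh F'(\Delta+\tau I_n)-D^{-3/2}U'WX' .
\]
Therefore, for every $y\in\mathbb R^n$,
\begin{equation}\label{key}
\|Ry\|\lesssim\frac{\|\Delta y\|}{p^\alpha\sqrt n}
+\eta\Big(\|\wh F'y\|+\frac{\|X'y\|}{\sqrt p}\Big).
\end{equation}

\paragraph{The rotation.}
Taking the supremum of (\ref{key}) over unit vectors gives
$\|R\|\lesssim\eta\sqrt n$. Since $HF'=\wh F'-R$, it follows that
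$H(F'F/n)H'=I_r+O(\eta)$. By (c), $\|H\|\lesssim1$ and
$HH'=I_r+O(\eta+n^{-1/2})$. As $H'H$ and $HH'$ have the same eigenvalues,
$\|H'H-I_r\|\lesssim w+\eta$.

\paragraph{Factor scores.}
Take $y=e_k$ in (\ref{key}). Here $Re_k=\wh f_k-Hf_k$, $X'e_k=x_k$ and
$\|\wh F'e_k\|\le\|Hf_k\|+\Loss_f$. By (b) and (\ref{delta}),
\[
\Loss_f\lesssim n^{1/4}p^{1/2-\alpha}+\eta(\phi+\Loss_f).
\]
Since $\eta\to0$, this proves (\ref{rf}).

\paragraph{Loadings.}
Let $y$ be the $j$-th column of $X$, so that $\|y\|^2/n\lesssim1+w$ by (c). Row
$j$ of (\ref{normal}) gives
\[
\wh b_j-Hb_j=H(F'y/n-b_j)+Ry/n-D^{-1}\sum_iW_{ji}\wh b_i .
\]
Since $\max_i\|\wh b_i\|\lesssim1+\Loss_B$, we obtain
$\Loss_B\lesssim w+\eta(1+w)+\eta(1+\Loss_B)$. This proves (\ref{rB}).

\paragraph{Common components.}
We now know that $\|\wh b_j\|\lesssim1+w$ and $\|H'\wh b_j-b_j\|\lesssim w+\eta$.
Apply the identity
\[
\wh b_j'\wh v-b_j'v=\wh b_j'(\wh v-Hv)+(H'\wh b_j-b_j)'v
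\]
with $(\wh v,v)=(\wh f_k,f_k)$ to get (\ref{rBf}), and with
$(\wh v,v)=(\wh b_i,b_i)$ to get (\ref{rL}). \qed

\subsection{Proof of Theorem \ref{alce}}\label{proof_alce}

We need one more fourth moment. Put $Y_k=\epsilon_k\epsilon_k'-S^*$ and
$N=n^{-1}\sum_kY_k$. In the expansion of $\E\tr N^4$, every term in which some
index occurs exactly once vanishes. Also
$\tr(Y_1Y_2Y_1Y_2)\le\|Y_1Y_2\|_F^2=\tr(Y_1^2Y_2^2)$. Hence
\[
\E\|N\|^4\le n^{-3}\,\E\tr Y_1^4+3n^{-2}\tr\big[(\E Y_1^2)^2\big].
\]
Here $\E\tr Y_1^4\le\E(\|\epsilon_1\|^2+\tau)^4=O(p^4)$. Since
$0\preceq\E Y_1^2\preceq\E(\|\epsilon_1\|^2\epsilon_1\epsilon_1')$, we also have
\[
\tr\big[(\E Y_1^2)^2\big]
\le\E\big[\|\epsilon_1\|^2\|\epsilon_2\|^2(\epsilon_1'\epsilon_2)^2\big]
\le\E\|\epsilon_1\|^4\,\big(\E(\epsilon_1'\epsilon_2)^4\big)^{1/2}=O(p^3).
\]
Thus $\|N\|=o_p(\psi)$ by (\ref{tune}). We may therefore add the condition
$\|N\|\le\psi/2$ to the event fixed in Appendix \ref{proof_main}.

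Consider the compact convex set
\[
K=\{S=S':\ \|S-S^*\|\le\psi/2,\ \|S-S^*\|_{1,v}\le3s'\rho\}.
\]
Let $(L,S)$ be any solution of (\ref{prog}) under the additional constraint
$S\in K$. One exists, because the objective is continuous and at least
$\psi\tr L$.

\paragraph{Minimizing in $L$.}
Completing the square shows that $L=(\Sigma_n-W)_+$ with $W=S+\psi I_p$. If
$B'v=0$, then $x_k'v=\epsilon_k'v$, and so
\[
v'(\Sigma_n-W)v=v'(N+S^*-S)v-\psi\|v\|^2\le0 .
\]
Thus $\Sigma_n-W$ has at most $r$ positive eigenvalues. Since
$\|W\|_{1,v}\le\kappa$, Theorem \ref{main} shows that it has exactly $r$, and
$L=\wh B\wh B'$. By Lemma \ref{data}(c), (\ref{rL}) and (\ref{tune}),
\begin{equation}\label{close}
\|\Sigma_n-L-S^*\|_\infty\le\|\Sigma_n-\Sigma^*\|_\infty+\|L-L^*\|_\infty\le\rho .
\end{equation}

\paragraph{Minimizing in $S$.}
For this $L$, the unique minimizer $S^\circ$ over all symmetric matrices is
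$\Sigma_n-L$ with its off-diagonal entries soft-thresholded at $\rho$. By
(\ref{close}), $S^\circ$ vanishes wherever $S^*$ does, and
$\|S^\circ-S^*\|_\infty\le2\rho$. Consequently
\[
\|S^\circ-S^*\|\le2\mu\rho\le\psi/3,\qquad \|S^\circ-S^*\|_{1,v}\le2s'\rho .
\]
So $S^\circ$ lies in the interior of $K$, and therefore $S=S^\circ$.

\paragraph{Removing the constraint.}
Every constrained solution has its second component in the interior of $K$. It is
thus a local solution of (\ref{prog}), and by convexity a global one. Suppose that
another global solution had its second component outside $K$. The segment joining
the two consists of global solutions. It would contain a constrained solution with
second component on the boundary of $K$, which we have just excluded.

Hence every solution $(\wh L,\wh S)$ of (\ref{prog}) has the properties found
above. The ALCE-based and UNALCE-based estimates are then (\ref{est}) with
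$W=\wh S+\psi I_p$ and $W=\wh S$. In both cases $\|W\|_{1,v}\le\kappa$, and
Theorem \ref{main} applies. \qed

\subsection{Proof of Corollary \ref{thresholds}}

The entries of $S^*$ are bounded, so $\kappa\lesssim p^\delta(1+p^\alpha/\sqrt n)$.
Since $\delta+(1-3\alpha)/2\le1/2-\alpha$, the stated bound on $\eta$ follows. It
tends to zero, because $p^\delta\lesssim n^{1/6}$ and
$p^{(1-\alpha)/2}\lesssim n^{1/8}$. Using $\sqrt n\le p$,
\[
\frac{w+\eta}{\rho}\lesssim
(\log p)^{1+3/a}p^{-\alpha}+p^{3/2-2\alpha}+p^{1/2-\alpha}.
\]
This is bounded by a negative power of $p$, while $1+w\lesssim(\log p)^{1+3/a}$.
The third condition in (\ref{tune}) follows. The fourth holds because
\[
(pn^{-3/4}+p^{3/4}n^{-1/2})/\psi\lesssim p^{1-\alpha}n^{-1/4}+p^{3/4-\alpha}\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{fm}}\label{proof_fm}

FM's conditions (A.1), (A.4) and (2) give
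\begin{equation}\label{forced}
\begin{aligned}
c_1c\,rp^\alpha\le c_1\tr(B'B)&\le\E\|B'\epsilon_1\|^2\le\sqrt M\,p^\alpha,\\
c_1^2\,p\le\|S^*\|_F^2&=\E(\epsilon_1'\epsilon_2)^2\le\sqrt M\,p^\alpha .
\end{aligned}
\end{equation}
By the first line, $r$ is bounded and $\lambda_r(L^*)=O(p^\alpha)$. In particular,
Assumption \ref{ass} holds. By the second line, $\alpha=1$. So Theorem \ref{main}
applies to POET with $\kappa=0$.

Under the hypotheses of FM's Theorem 2, (A.2) gives
$\psi\asymp p^{\alpha+\delta}/\sqrt n$ and $\rho\asymp p^\alpha/\sqrt n$. Their
condition (1) gives $p^{\alpha+3\delta}/\sqrt n=O(p^\alpha)$, that is,
$p^{6\delta}=O(n)$. So Corollary \ref{thresholds} and Theorem \ref{alce} apply to
ALCE.

In both cases the rates in (\ref{rB})--(\ref{rBf}) are at most a power of
$\log p$. Each rate in (\ref{printed}) is at least $\sqrt p$, and $d\ge1$, so
(\ref{printed}) follows. Finally, Corollary \ref{poet} implies (\ref{sharp}),
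because $1/2-\alpha\le1-3\alpha/2$, $\delta\ge0$ and $\phi=O(\sqrt n)$. \qed

\end{document}
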